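\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Testing Inequalities Linear in\\ Weakly Identified Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized conditional chi-squared test of Cox, Shi, and Shimizu is a $J$ test applied to the active inequalities, and its validity rests on a rank condition. For equalities with a Kronecker covariance matrix, the continuously updated $J$ test needs no rank condition. This paper asks whether the same is true for inequalities. It is true pointwise, whatever the rank of the Jacobian. It is false uniformly, and the loss is governed by one estimable number: the smallest correlation $\rho$ between the sample moments at two admissible values of the nuisance parameter. The worst-case size at nominal level $\alpha$ is $\alpha^{\rho^2+o(1)}$ as $\alpha\to0$. If $\rho$ can be arbitrarily small, no critical value depending only on the degrees of freedom has size below one half. We give a closed-form p-value that is valid without any rank condition, does not deteriorate with the number of inequalities or nuisance parameters, and has the best possible exponent.
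\end{abstract}

{\bf Keywords:} Continuous Updating, Moment Inequalities, Subvector Inference, Uniform Inference, Weak Identification

\section{Introduction}

This paper studies tests of the hypothesis that a system of linear inequalities in a nuisance parameter $\delta$ has a solution, when the Jacobian is estimated and nothing is assumed about its rank. \citet{CSS}, hereafter CSS, propose the generalized conditional chi-squared (GCC) test for such systems. They observe that it amounts to treating the active inequalities as equalities and running a $J$ test, with degrees of freedom (DoF) typically equal to the number of active inequalities less the number of nuisance parameters. They prove uniform validity under a stable rank condition, which they liken to the absence of weak instruments.

For equalities, there is a known way to do without such a condition. If the covariance matrix is a Kronecker product and the weight matrix is continuously updated, the $J$ statistic is the subvector Anderson--Rubin statistic, and its usual critical value is valid however weak the instruments are \citep{GKMC}. CSS mention this result in a footnote. Together, the two observations raise a question. Is the continuously updated $J$ test still robust when its equalities are the active inequalities? The answer is positive for equalities with an estimated Jacobian, and it is positive for inequalities with a known Jacobian \citep{CS}. We find that the combination behaves differently from both.

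Our first result is positive. With chi-squared critical values, the test has asymptotic level $\alpha$ whenever the estimator of $\delta$ approaches the identified set. This covers every fixed data generating process, including those at which the stable rank condition fails. It follows from a finite-sample inequality in the normal model.

Our second result measures the failure of uniformity. Let $\rho$ be the smallest correlation between the sample moments at two values of $\delta$ permitted by the model. For every $\rho<1$ and $\alpha<1/2$, the worst-case size exceeds $\alpha$. As $\alpha\to0$, it equals $\alpha^{\rho^2+o(1)}$. As $\rho\to0$, the statistic can be arbitrarily large and the DoF equal to one, with null probability approaching one half. One nuisance parameter is enough for all of these lower bounds.

Our third result is a repair. We give an explicit function of the statistic, the DoF formula of CSS, and $\rho$ that is a valid p-value. It is valid in finite normal samples in every dimension, and uniformly in large samples with an estimated covariance matrix. It needs no rank condition, simulation, sample splitting, or tuning parameter. Its exponent is the exact worst-case large-deviation rate.

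Three groups of papers are related. The first uses the active inequalities to choose a critical value. \citet{AlM}, \citet{CS}, and \citet{ARP} take the Jacobian to be known, and CSS take its rank to be stable. \citet{GM} note that stability can fail at a fixed distribution. They, \citet{BM}, and \citet{Bai} test systems with estimated coefficients by other means, the last by sample splitting. Those methods allow general covariance matrices, which ours does not. They do not determine what happens to the active-set DoF when the rank is unstable.

The second group studies the subvector Anderson--Rubin test. It includes \citet{GKMC}, \citet{GKM19,GKM24}, \citet{IJK}, and \citet{HW}. These papers treat equalities, for which the DoF is not random. The mechanism behind our lower bounds is specific to inequalities. It is a form of the bias from many inequalities discussed by \citet{Menzel}.

The third group supplies techniques. Our first result combines the conditioning on rays in \citet{CS} with the conditional density of one singular value given the others, an idea used by \citet{TLT} and \citet{GKM19}. Our third result moves the data by a gradient map and tracks the Jacobian determinant, as in transport proofs of Gaussian inequalities \citep{Cordero}. It can be read as an exponential version of the identity of \citet{Stein}.

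Section \ref{sec:setup} gives the setup, and Section \ref{sec:tests} defines the tests. Section \ref{sec:theory} states the theorems, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Setup and Examples}\label{sec:setup}

In the notation of CSS, the hypothesis is
\begin{equation}
H_0:\ B(\mu+\Pi\delta)+D\delta\le d\ \text{ for some }\delta\in\R^{d_\delta}. \label{H0}
\end{equation}
Here $B$, $D$, and $d$ are known, while $\mu\in\R^{d_\mu}$ and $\Pi\in\R^{d_\mu\times d_\delta}$ are estimated by $\overline\mu_n$ and $\overline\Pi_n$. Let $\overline C_n=B\overline\Pi_n+D$. Let $\mu_F$ and $\Pi_F$ be the true values under the distribution $F$. The identified set $\Delta_F$ collects the $\delta$ that solve (\ref{H0}) at the true values. We maintain that the deterministic constraints bound $\delta$: there is a known compact set $\Delta$ such that $B\eta+D\delta\le d$ implies $\delta\in\Delta$.

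For a positive semi-definite matrix $\Psi$ of order $d_\delta+1$, let $q(\delta_1,\delta_2)=(1,\delta_1')\Psi(1,\delta_2')'$.

\begin{assumption}[Normal Model]\label{A:normal}
$\sqrt n\,\textup{vec}[\overline\mu_n-\mu_F,\ \overline\Pi_n-\Pi_F]\sim N(\mathbf 0,\Psi\otimes\Sigma)$, where $\Psi$ and $\Sigma$ are known, $\Sigma$ is positive definite, and $q(\delta,\delta)>0$ for all $\delta\in\R^{d_\delta}$.
\end{assumption}

Section \ref{sec:asy} removes normality and the knowledge of $\Psi$ and $\Sigma$. Write $\Psi=\Gamma'\Gamma$ with $\Gamma$ of full row rank. Under Assumption \ref{A:normal},
\begin{equation}
\sqrt n\,\Sigma^{-1/2}[\overline\mu_n-\mu_F,\ \overline\Pi_n-\Pi_F]=Z\Gamma \label{Z}
\end{equation}
for a matrix $Z$ of independent standard normal variables. The sample moments $\overline\mu_n+\overline\Pi_n\delta$ have variance $q(\delta,\delta)\Sigma/n$. Let $\textup{corr}(\delta_1,\delta_2)$ be the correlation between the values of a sample moment at $\delta_1$ and $\delta_2$, and let $\rho$ be its minimum, truncated at zero:
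\begin{equation}
\textup{corr}(\delta_1,\delta_2)=\frac{q(\delta_1,\delta_2)}{\sqrt{q(\delta_1,\delta_1)q(\delta_2,\delta_2)}},\qquad
\rho=\max\Big\{0,\min_{\delta_1,\delta_2\in\Delta}\textup{corr}(\delta_1,\delta_2)\Big\}. \label{rho}
\end{equation}
The number $\rho$ depends only on $\Psi$ and $\Delta$. It does not involve the strength of identification.

\begin{example}[IV Regression with Inequality Restrictions]
Let $\mu$ and $-\Pi$ be the coefficients in homoskedastic regressions of an outcome and of endogenous regressors on instruments. Then $\Psi$ is the covariance matrix of the reduced-form errors, up to signs, and $\Sigma$ is the inverse second-moment matrix of the instruments. The vector $\mu+\Pi\delta$ is the direct effect of the instruments when the structural coefficient is $\delta$. Hypothesis \textup{(\ref{H0})} can set the direct effects to zero, sign them, or bound them, and it can impose shape restrictions on $\delta$.
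\end{example}

\begin{example}[Known Jacobian]\label{ex:known}
If $\overline\Pi_n=\Pi_F$, we can take $\Psi=\textup{diag}(1,0,\dots,0)$ with any $\Sigma$. Then $\rho=1$.
\end{example}

\section{The Continuously Updated Tests}\label{sec:tests}

CSS evaluate the variance of the sample moments at a first-step estimator of $\delta$. Two-step $J$ tests can over-reject under weak instruments even for equalities \citep{SS}. We therefore update the variance continuously, as in \citet{HHY}:
\begin{equation}
T_n=\min_{\mu,\delta:\ B\mu+\overline C_n\delta\le d}\ \frac{n(\overline\mu_n-\mu)'\Sigma^{-1}(\overline\mu_n-\mu)}{q(\delta,\delta)}. \label{T}
\end{equation}
Let $(\widehat\mu_n,\widehat\delta_n)$ be any measurably chosen minimizer. Let $\widehat K$ be the set of constraints active there, and let $I_{\widehat K}$ select the corresponding rows. We keep the DoF formula of CSS:
\begin{equation}
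\widehat s_n=\rk(I_{\widehat K}[B,D])-\rk(I_{\widehat K}\overline C_n). \label{s}
\end{equation}
Lemma \ref{L:structure} shows that $\widehat s_n\ge1$ whenever $T_n>0$. The \emph{chi-squared test} rejects if $T_n>cv(\widehat s_n,\alpha)$, where $cv(s,\alpha)$ is the $1-\alpha$ quantile of $\chi^2_s$.

For $T,m\ge0$, define
\begin{equation}
I_\rho(T,m)=\sup_{0\le\kappa<1}\Big\{\rho^2\kappa\big(1-\tfrac\kappa2\big)T+m\log(1-\rho^2\kappa)\Big\}. \label{I}
\end{equation}
This function is nondecreasing in $T$, nonincreasing in $m$, and homogeneous of degree one in $(T,m)$. The \emph{robust test} rejects if $\widehat p_n\le\alpha$, where $\widehat p_n=1$ if $T_n=0$ and otherwise
\begin{equation}
\widehat p_n=\exp\{-I_\rho(T_n,\widehat s_n-1)\}. \label{p}
\end{equation}

\noindent\textbf{Remarks:} (1) {\it In Example \ref{ex:known}, the chi-squared test is the subvector test of \citet{CS}. For moment equalities with $\Psi$ positive definite and inactive bounds on $\delta$, it is the subvector Anderson--Rubin test.}

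(2) {\it The p-value has a closed form. We have $I_\rho(T,0)=\rho^2T/2$, and $I_\rho(T,m)=0$ for $m\ge T$. Otherwise the supremum is attained at the root in $(0,1)$ of the quadratic $(1-\kappa)(1-\rho^2\kappa)=m/T$.}

(3) {\it For $\rho>0$, the robust critical value is $2\rho^{-2}\log(1/\alpha)$ at one DoF. At $s$ DoF it is $s+\{2(1+\rho^{-2})s\log(1/\alpha)\}^{1/2}+O(1)$ as $s\to\infty$. For $\alpha=0.05$ and $s=10$, it is $23.7$ when $\rho=1$ and $29.5$ when $\rho^2=1/2$. The chi-squared value is $18.3$.}

(4) {\it Unlike the programs of CSS, \textup{(\ref{T})} is not convex in general. Our results concern its global minimum.}

\section{Theoretical Properties}\label{sec:theory}

We first bound the null rejection probabilities of the two tests in the normal model. We then give lower bounds, and finally we pass to large samples. Throughout, $\Phi$ is the standard normal distribution function, $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

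\subsection{Finite-Sample Validity}

Let $\widehat\varphi_n=\min_{\delta\in\Delta_F}\arccos\textup{corr}(\widehat\delta_n,\delta)$ be the angle between the estimator and the identified set. We read $\tan\varphi$ as $+\infty$ when $\varphi\ge\pi/2$.

\begin{theorem}\label{T:angle}
Under Assumption \textup{\ref{A:normal}} and $H_0$, for every $\alpha\in(0,1)$,
\[
P_F(T_n>cv(\widehat s_n,\alpha))\le\E_F\,\Phi\big(\|Z\|\tan\widehat\varphi_n-z_{1-\alpha}\big).
\]
\end{theorem}

\noindent\textbf{Remark:} {\it The bound equals $\alpha$ when $\widehat\varphi_n=0$. This happens when the Jacobian is known. It also happens when $\delta$ is completely unidentified, in the sense that every value permitted by the deterministic constraints belongs to $\Delta_F$.}

\begin{theorem}\label{T:robust}
Under Assumption \textup{\ref{A:normal}} and $H_0$, $P_F(\widehat p_n\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$. The same holds if $\rho$ is replaced in \textup{(\ref{p})} by any smaller nonnegative number.
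\end{theorem}

\noindent\textbf{Remark:} {\it Theorem \ref{T:robust} allows any $\mu_F$ and $\Pi_F$ in the null and any dimensions. Slack inequalities do not enter the p-value, and the rank of the active Jacobian is subtracted in full.}

\subsection{The Worst-Case Size}

For $\rho\in(0,1)$, let $\M(\rho)$ be the class of all models, of all dimensions, that satisfy Assumption \ref{A:normal} and $H_0$ and in which the number in (\ref{rho}) is at least $\rho$. The worst-case size of the chi-squared test is
\[
S(\rho,\alpha)=\sup_{\M(\rho)}P_F(T_n>cv(\widehat s_n,\alpha)).
\]

\begin{theorem}\label{T:lower}
Let $\rho\in(0,1)$.

\textup{(a)} For every $c>0$,
\[
\sup_{\M(\rho)}P_F(T_n>c,\ \widehat s_n=1)\ge\sup_{b>0}\ \Phi\big(b\sqrt{1-\rho^2}-\sqrt c\big)\,\Phi(-b\rho).
\]
The right-hand side tends to $1/2$ as $\rho\to0$.

\textup{(b)} For every $\alpha\in(0,1/2)$, $\ S(\rho,\alpha)\ge\Phi\big(-z_{1-\alpha}\sqrt{2\rho^2/(1+\rho^2)}\big)>\alpha$.

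\textup{(c)} For an absolute constant $K$, $\ S(\rho,\alpha)\le\{K\alpha\log(e/\alpha)\}^{\rho^2}$ for all $\alpha\in(0,1)$. Moreover,
\[
\lim_{\alpha\to0}\frac{\log S(\rho,\alpha)}{\log\alpha}=\rho^2.
\]

\textup{(d)} For $0<m<c$, $\ \lim_{x\to\infty}x^{-1}\log\sup_{\M(\rho)}P_F(T_n>xc,\ \widehat s_n\le xm)=-I_\rho(c,m)$.
\end{theorem}

\noindent\textbf{Remarks:} (1) {\it Part \textup{(b)} shows that the theorem of \citet{GKMC} does not extend to the active inequalities. At $\alpha=0.05$, the worst-case size exceeds $0.14$ for $\rho=1/2$ and $0.28$ for $\rho=1/4$.}

(2) {\it Part \textup{(a)} shows that the dependence on $\rho$ cannot be removed. Only two constraints are active in the example, so declining to subtract the rank of the Jacobian would not help. The result does not apply to critical values that grow with the total number of inequalities, or to tests that examine the active set at every value of $\delta$.}

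(3) {\it By part \textup{(d)}, no p-value that is valid on $\M(\rho)$, decreasing in $T_n$, and increasing in $\widehat s_n$ has a larger exponent than $I_\rho$.}

\medskip
All the lower bounds come from one design, which resembles the simple simulation design of CSS. It has a scalar $\delta\in\Delta=[0,\tan\overline\varphi]$, where $\cos\overline\varphi=\rho$, and
\begin{equation}
\begin{gathered}
\mu_j+\Pi_j\delta\le0\ \text{ for }j=0,\dots,J,\qquad\Psi=I_2,\qquad\Sigma=I_{J+1},\\
\mu_F=\mathbf 0,\qquad\sqrt n\,\Pi_F=(b,-\ell,\dots,-\ell)',\qquad b,\ell>0.
\end{gathered}\label{design}
\end{equation}
The identified set is $\{0\}$. Noise in the last $J$ inequalities pushes $\widehat\delta_n$ away from zero. With a known Jacobian, the DoF would account for this push. With an estimated Jacobian, the DoF still tracks the location of $T_n$ but understates its spread: the variance of $(T_n-\widehat s_n)/\sqrt{\widehat s_n}$ can approach $1+\rho^{-2}$, where the chi-squared approximation uses $2$. The law of $(T_n,\widehat s_n)$ in (\ref{design}) does not depend on $n$. The distortions therefore persist as $n\to\infty$ with $J$ large and fixed.

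\subsection{Uniform Asymptotic Validity}\label{sec:asy}

Now fix the dimensions, $B$, $D$, and $\Delta$, and let $d$ depend on $n$. Let $\mathcal F_{n0}$ be a set of distributions that satisfy $H_0$. Compute $T_n$, $\widehat s_n$, $\rho$, and $\widehat p_n$ with estimators $\widehat\Psi_n$ and $\widehat\Sigma_n$ in place of $\Psi$ and $\Sigma$.

\begin{assumption}\label{A:asy}
For any $F_n\in\mathcal F_{n0}$, each subsequence has a further subsequence along which $\widehat\Psi_n\to_p\Psi$, $\widehat\Sigma_n\to_p\Sigma$, and $\sqrt n\,\textup{vec}[\overline\mu_n-\mu_{F_n},\ \overline\Pi_n-\Pi_{F_n}]\to_dN(\mathbf 0,\Psi\otimes\Sigma)$, for some positive definite $\Psi$ and $\Sigma$.
\end{assumption}

\begin{theorem}\label{T:asy}
Suppose Assumption \textup{\ref{A:asy}} holds, and let $\alpha\in(0,1)$.

\textup{(a)} $\limsup_{n\to\infty}\sup_{F\in\mathcal F_{n0}}P_F(\widehat p_n\le\alpha)\le\alpha$.

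\textup{(b)} If $F_n\in\mathcal F_{n0}$ and $\textup{dist}(\widehat\delta_n,\Delta_{F_n})\to_p0$, then $\limsup_{n\to\infty}P_{F_n}(T_n>cv(\widehat s_n,\alpha))\le\alpha$. The condition holds whenever $\mu_{F_n}$, $\Pi_{F_n}$, and $d$ do not vary with $n$.
\end{theorem}

\noindent\textbf{Remark:} {\it Both parts allow submatrices of $\overline C_n$ to have a larger rank than their limits. An example is an IV regression with irrelevant instruments, which violates the stable rank condition at a fixed distribution.}

\section{Conclusion}\label{sec:conclusion}

Under a Kronecker covariance matrix, the continuously updated $J$ test on the active inequalities is valid pointwise without a rank condition, but it is not valid uniformly. Its worst-case size is $\alpha^{\rho^2+o(1)}$, and an explicit p-value with the optimal exponent restores uniform validity. Two questions remain open. We have only bracketed the worst-case size at a fixed $\alpha$, and the robust test is conservative even when $\rho=1$. Also, the lower bounds use many inequalities, and we do not know how few are enough for over-rejection.

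\appendix
\section{Proofs of Theorems \ref{T:angle}--\ref{T:asy}}

\subsection{A Canonical Form}

Let $k=d_\mu$. In (\ref{T}), substitute $\eta=\mu+\overline\Pi_n\delta$, so that the constraint becomes $B\eta+D\delta\le d$. Let $\mathcal P$ be the image of this polyhedron under
\[
v=\Gamma(1,\delta')',\qquad z=\sqrt n\,\Sigma^{-1/2}(\eta-\mu_F-\Pi_F\delta).
\]
The polyhedron $\mathcal P$ is not random. By (\ref{Z}), $T_n=\sigma(Z)^2$, where
\begin{equation}
\sigma(Z)=\min_{(v,z)\in\mathcal P}\frac{\|Zv-z\|}{\|v\|}. \label{sigma}
\end{equation}
The set $V^*=\{v:(v,\mathbf 0)\in\mathcal P\}$ is the image of $\Delta_F$, and $\textup{corr}(\delta_1,\delta_2)$ is the cosine of the angle between the images of $\delta_1$ and $\delta_2$. The polyhedron has the following property.
\begin{itemize}
\item[(P)] The $v$ coordinates of $\mathcal P$ form a bounded subset of an affine subspace that does not contain the origin, and $V^*\ne\emptyset$.
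\end{itemize}
The arguments below apply to any polyhedron with property (P). The minimum in (\ref{sigma}) is attained, and $\sigma$ is 1-Lipschitz in the operator norm. When $\sigma>0$, a minimizer $(v,z)$ defines
\[
u=\frac{Zv-z}{\|Zv-z\|},\qquad w=\frac v{\|v\|},\qquad s=k-\dim G,
\]
where $G$ is the face of $\mathcal P$ that contains $(v,z)$ in its relative interior.

For a linear subspace $L$ of pairs $(v,z)$, not all with $v=\mathbf 0$, let $\sigma_L(Z)$ be the infimum of the ratio in (\ref{sigma}) over $L$. Let $s_L=k+1-\dim L$. We can write $L=\{(v,Av+z):v\in V,\ z\in U^\perp\}$ for subspaces $V$ and $U$ and a linear map $A:V\to U$. With $P_U$ the orthogonal projection onto $U$, let $Y_L=P_UZ|_V-A$. This is a $g\times f$ matrix, where $g=\dim U$ and $f=\dim V$, and
\begin{equation}
\sigma_L(Z)=\min_{v\in V,\ \|v\|=1}\|Y_Lv\|,\qquad s_L=g-f+1. \label{sv}
\end{equation}

\begin{lemma}\label{L:structure}
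Suppose $\sigma(Z)>0$, and take any minimizer $(v,z)$.

\textup{(a)} For $L=\textup{span}(G)$, we have $\sigma(Z)=\sigma_L(Z)$ and $s=s_L\ge1$.

\textup{(b)} If $v^*\in V^*$ and $e=v^*/\|v^*\|$, then $u'Ze\ge\sigma\,w'e$.

\textup{(c)} If $(v,z)$ is the image of $(\widehat\mu_n,\widehat\delta_n)$, then $\widehat s_n\ge s$.

\textup{(d)} There is an open set $\mathcal O$ of full measure in $\{\sigma>0\}$ on which the minimizer is unique, $G$ is locally constant, and the singular values of $Y_L$ are distinct.
\end{lemma}

\begin{proof}
(a) Points of $L$ near $(v,z)$ are positive multiples of points of $G$. Hence the quadratic form $\|Z\tilde v-\tilde z\|^2-\sigma^2\|\tilde v\|^2$ on $L$ has a local minimum, equal to zero, at $(v,z)$. It is therefore nonnegative on $L$, so $\sigma=\sigma_L$. By (P), $\dim L=\dim G+1$. Since $\sigma_L>0$, $Y_L$ is injective and $g\ge f$.

(b) The derivative of the ratio at $(v,z)$ in the feasible direction $(v^*-v,-z)$ is $(u'Zv^*-\sigma w'v^*)/\|v\|$. It must be nonnegative.

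(c) Let $\mathcal T=\{(\dot\eta,\dot\delta):I_{\widehat K}(B\dot\eta+D\dot\delta)=\mathbf 0\}$, which has dimension $k+d_\delta-\rk(I_{\widehat K}[B,D])$. On $\mathcal T$, the map $(\dot\eta,\dot\delta)\mapsto\overline\Pi_n\dot\delta-\dot\eta$ has a kernel of dimension $d_\delta-\rk(I_{\widehat K}\overline C_n)$. So its rank is $k-\widehat s_n$. The map equals $n^{-1/2}\Sigma^{1/2}(Z\dot v-\dot z)$, where $(\dot v,\dot z)$ is the induced direction in $\mathcal P$. That direction is feasible with both signs, so it is parallel to $G$. Thus $k-\widehat s_n\le\dim G$.

(d) The Lipschitz function $\sigma$ is differentiable almost everywhere. At such a point with $\sigma>0$, each minimizer gives a smooth majorant that touches $\sigma$, so $\nabla\sigma=uw'$. This determines the line through $v$. By (P), it determines $v$, and then $u$ and $z$. The singular values of $Y_L$ are distinct almost everywhere, because $Z\mapsto Y_L$ is affine and onto. For each face $G$, consider the set where $\sigma>0$, the minimizer is unique and in the relative interior of $G$, and these singular values are distinct. This set is semialgebraic, so its boundary has measure zero. Let $\mathcal O$ be the union of the interiors of these sets.
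\end{proof}

\begin{lemma}\label{L:expand}
\textup{(a)} Suppose $Y_L$ has singular values $0<\sigma<\sigma_1<\dots<\sigma_{f-1}$, with singular vector pairs $(u,w),(u_1,w_1),\dots,(u_{f-1},w_{f-1})$. Let $\gamma_i=\sigma_i^2-\sigma^2$. Then $\sigma_L$ is smooth near $Z$, and
\[
\sigma_L(Z+E)^2=\sigma^2+2\sigma u'Ew+\|P_UEw\|^2-\sum_{i=1}^{f-1}\frac{(\sigma_iu_i'Ew+\sigma u'Ew_i)^2}{\gamma_i}+o(\|E\|^2).
\]

\textup{(b)} If $s_L\ne s_{L'}$, then $\{Z:\sigma_L(Z)=\sigma_{L'}(Z)>0\}$ has measure zero.
\end{lemma}

\begin{proof}
Part (a) is the second-order perturbation formula for a simple eigenvalue of $Y_L'Y_L$. For part (b), suppose the set has positive measure. Being semialgebraic, it contains an open set on which (a) applies to both $L$ and $L'$. The quadratic term in (a) equals $\textup{tr}(E'E)$ if and only if $E=hw'$ with $h\in U$ orthogonal to $u_1,\dots,u_{f-1}$. These $E$ form a subspace of dimension $g-f+1=s_L$. The two functions have the same quadratic term, so $s_L=s_{L'}$.
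\end{proof}

By Lemma \ref{L:structure}(c), it suffices to prove Theorems \ref{T:angle} and \ref{T:robust} with $s$ in place of $\widehat s_n$.

\subsection{Proof of Theorem \ref{T:angle}}

Let $\varphi$ be the smallest angle between $w$ and an element of $V^*$. We show that
\begin{equation}
P\big(\sigma>0,\ \sigma^2\ge cv(s,\alpha)\big)\le\E\big[1\{\sigma>0\}\,\Phi(\|Z\|\tan\varphi-z_{1-\alpha})\big]. \label{goal1}
\end{equation}
For a face $G$, let $\mathcal E_G$ be the event that $\sigma>0$ and some minimizer lies in the relative interior of $G$. These events partition $\{\sigma>0\}$ up to null sets. Fix $G$ with $\mathcal E_G\ne\emptyset$, and let $L=\textup{span}(G)$.

\textbf{Step 1.} Write $Z=Z^0+\sigma_Luw'$, where $(u,w)$ is the smallest singular pair of $Y_L$. On $\mathcal E_G$, $uw'$ almost surely agrees with the matrix defined by the minimizer. In singular value coordinates, Lebesgue measure on $g\times f$ matrices is the product of invariant measures for the singular vectors and the density $\prod_i\lambda_i^{g-f}\prod_{i<j}|\lambda_i^2-\lambda_j^2|$ for the singular values $\lambda_i$ \citep{James}. Conditionally on $(Z^0,uw')$, the density of $\sigma_L$ at $x>0$ is therefore proportional to
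\begin{equation}
x^{s-1}e^{-x^2/2+\tau x}\prod_{i=1}^{f-1}(\sigma_i^2-x^2)_+,\qquad\text{where }\tau=-u'Z^0w. \label{ray}
\end{equation}

Suppose $Z\in\mathcal E_G$ and $0<t<\sigma$. At $Z-tuw'$, the same point $(v,z)$ gives the ratio $\sigma-t$. It is still a minimizer, because $\sigma$ is 1-Lipschitz. So the indicator of $\mathcal E_G$ is nonincreasing in $x$, as is the product in (\ref{ray}). Multiplying a density by a nonincreasing function lowers its upper tail probabilities. Hence
\[
P\big(\mathcal E_G,\ \sigma^2\ge cv(s,\alpha)\big)\le\E[1_{\mathcal E_G}\pi(\tau)],
\]
where $\pi(\tau)=P(X^2\ge cv(s,\alpha))$ for $X>0$ with density proportional to $x^{s-1}e^{-x^2/2+\tau x}$.

\textbf{Step 2.} We have $\pi(0)=\alpha$ and $\pi'(\tau)=\textup{Cov}(1\{X^2\ge cv(s,\alpha)\},X)\ge0$. A density equal to the standard normal density times a log-concave function is that of $h(N)$, where $N$ is standard normal and $h$ is nondecreasing and 1-Lipschitz \citep{Caffarelli}. Write $X=h(N)$ and $a=-\Phi^{-1}(\pi(\tau))$. Since $N-h(N)$ is nondecreasing in $N$,
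\[
\pi'(\tau)=\textup{Cov}(1\{N\ge a\},h(N))\le\textup{Cov}(1\{N\ge a\},N)=\Phi'(a).
\]
So $\Phi^{-1}(\pi(\tau))$ has derivative in $[0,1]$, and $\pi(\tau)\le\Phi(\tau_+-z_{1-\alpha})$.

\textbf{Step 3.} Suppose $\varphi<\pi/2$, and let $e$ be the normalized element of $V^*$ that attains it. The vector $\xi=e/\cos\varphi-w$ is orthogonal to $w$ and has norm $\tan\varphi$. Lemma \ref{L:structure}(b) says that $u'Z^0e\ge0$. Thus, on $\mathcal E_G$,
\[
\tau\le u'Z^0\xi=u'Z\xi\le\|Z\|\tan\varphi.
\]
Summing over $G$ gives (\ref{goal1}). \qed

\subsection{Proof of Theorem \ref{T:robust}}

The case $\rho=0$ is trivial. Let $r=\rho^2\in(0,1]$, fix $v^*\in V^*$, and set $e=v^*/\|v^*\|$ and $c=w'e$. The only property of $\rho$ we use is that $c\ge\rho$. We show that, for every $x>0$,
\begin{equation}
P\big(\sigma>0,\ I_\rho(\sigma^2,s-1)>x\big)\le\exp(-x). \label{goal2}
\end{equation}
Taking limits from the left in $x$ gives the same bound for the event with a weak inequality, which is the theorem. We prove (\ref{goal2}) by mapping the event injectively onto a set with at least $\exp(x)$ times its probability.

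\textbf{Step 1.} We choose the length of the move. For $\kappa\in(0,1)$, let
\[
\Lambda(\kappa)=r\kappa(1-\kappa/2)+(1-\kappa)(1-r\kappa)\log(1-r\kappa).
\]
The objective in (\ref{I}) is concave in $\kappa$, and its first-order condition gives
\begin{equation}
I_\rho\big(T,\ T(1-\kappa)(1-r\kappa)\big)=T\Lambda(\kappa). \label{IL}
\end{equation}
Since $\Lambda'(\kappa)=-(1+r-2r\kappa)\log(1-r\kappa)>0$, $\Lambda$ increases from $0$ to $r/2$. Expanding the logarithm gives
\[
\frac{\Lambda(\kappa)}{\kappa^2}=\frac r2+\lambda_0-\sum_{j\ge1}(\lambda_{j-1}-\lambda_j)\kappa^j,\qquad\lambda_j=\frac{r^{j+2}}{(j+1)(j+2)},
\]
which is decreasing in $\kappa$. For $\sigma>\sigma_*=\sqrt{2x/r}$, let $\kappa(\sigma)$ solve $\sigma^2\Lambda(\kappa)=x$, and set
\[
t(\sigma)=\sigma\kappa(\sigma)=\sqrt{x\kappa(\sigma)^2/\Lambda(\kappa(\sigma))}.
\]
Then $t$ is smooth and decreasing, and $0<t(\sigma)<\sigma$. Extend it continuously by $t=\sigma_*$ on $[0,\sigma_*]$. Let $\psi$ be a primitive of $t$. It is increasing and concave.

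\textbf{Step 2.} We define the map and show that it is injective. Write $Z=ye'+W$ with $y=Ze$, and regard $\sigma$ as a function of $y$ for fixed $W$. On $\mathcal O$, its gradient is $cu$. On the open set $\mathcal O_*=\mathcal O\cap\{\sigma>\sigma_*\}$, keep $W$ fixed and send $y$ to
\[
y^\dagger=y-\nabla_y\psi(\sigma)=y-t(\sigma)\,cu.
\]
Evaluating the ratio at the minimizer for $y$ shows that, for every $h\in\R^k$,
\[
\sigma(y+h)\le\|\sigma u+ch\|\le\sigma+cu'h+\frac{c^2\|h\|^2}{2\sigma}.
\]
By the concavity of $\psi$,
\[
\psi(\sigma(y+h))-\tfrac12\|y+h-y^\dagger\|^2\le\psi(\sigma(y))-\tfrac12\|y-y^\dagger\|^2-\tfrac12(1-\kappa c^2)\|h\|^2.
\]
Because $\kappa c^2<1$, $y$ is the unique maximizer of $\psi(\sigma(\cdot))-\frac12\|\cdot-y^\dagger\|^2$ over $\R^k$. So $(y^\dagger,W)$ determines $y$.

\textbf{Step 3.} We bound the Jacobian determinant of the map. Let $H$ be the Hessian of $\sigma$ in $y$, and let $c_i=w_i'e$. For $h\in\R^k$, let $h_0=u'h$ and $h_i=u_i'h$. Let $h_\perp$ be the component of $h$ in the orthogonal complement of the range of $Y_L$ within $U$, a space of dimension $s-1$. Lemma \ref{L:expand}(a) with $E=he'$ gives
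\[
h'Hh=\frac{c^2}\sigma\|h_\perp\|^2-\sum_{i=1}^{f-1}\frac{\sigma c^2h_i^2+2\sigma_icc_ih_ih_0+\sigma c_i^2h_0^2}{\gamma_i}.
\]
So $I_k-tH$ acts as the identity on $U^\perp$ and as multiplication by $1-\kappa c^2$ on the space of $h_\perp$. Its block for $(u_1,\dots,u_{f-1})$ is diagonal, with entries $1+t\sigma c^2/\gamma_i\ge1$. The Schur complement of that block, in the direction $u$, is
\[
1+\sum_ic_i^2\left\{\frac{t\sigma}{\gamma_i}-\frac{t^2c^2\sigma_i^2}{\gamma_i(\gamma_i+t\sigma c^2)}\right\}
=1+\sum_ic_i^2\,\frac{t(\sigma-tc^2)}{\gamma_i+t\sigma c^2}\ge1.
\]
Hence $I_k-tH$ is positive definite, with determinant at least $(1-\kappa c^2)^{s-1}$. The derivative of $y^\dagger$ in $y$ is $I_k-tH-t'(\sigma)c^2uu'$. Since $t'\le0$, the same lower bound holds for its determinant. As $W$ is fixed, this is the Jacobian determinant of the whole map.

\textbf{Step 4.} By Lemma \ref{L:structure}(b) and $c>0$,
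\[
\tfrac12\big(\|y\|^2-\|y^\dagger\|^2\big)=tc\,u'y-\tfrac12t^2c^2\ge c^2\kappa(1-\kappa/2)\sigma^2.
\]
The image of $\mathcal O_*$ has probability at most one. The change of variables formula therefore yields
\begin{equation}
\E\Big[1_{\mathcal O_*}\exp\big\{c^2\kappa(1-\kappa/2)\sigma^2+(s-1)\log(1-\kappa c^2)\big\}\Big]\le1. \label{evalue}
\end{equation}

Suppose $I_\rho(\sigma^2,s-1)>x$. Then $\sigma>\sigma_*$, because $I_\rho(T,m)\le rT/2$. Let $a_0=1-\kappa$ and $a_1=1-r\kappa$. By (\ref{IL}), $I_\rho(\sigma^2,\sigma^2a_0a_1)=x$, so $s-1<\sigma^2a_0a_1$. The exponent in (\ref{evalue}) is then at least $\sigma^2\Xi(c^2)$, where
\[
\Xi(\nu)=\nu\kappa(1-\kappa/2)+a_0a_1\log(1-\nu\kappa).
\]
This function is concave, and $\sigma^2\Xi(r)=x$. The inequality $\log(a_1/a_0)\le(a_1-a_0)/\sqrt{a_0a_1}$ gives
\[
\Xi(1)-\Xi(r)=(a_1-a_0)\frac{1+a_0}2-a_0a_1\log\frac{a_1}{a_0}\ge(a_1-a_0)\Big(\frac{1+a_0}2-\sqrt{a_0a_1}\Big)\ge0.
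\]
Since $c^2\in[r,1]$, the exponent is at least $x$. Now (\ref{goal2}) follows from (\ref{evalue}). \qed

\subsection{Proof of Theorem \ref{T:lower}}

In design (\ref{design}), let $Z_j=(Z_{j1},Z_{j2})$ be row $j$ of $Z$, and write $\delta=\tan\varphi$. Then $T_n$ is the minimum over $\varphi\in[0,\overline\varphi]$ of
\[
Q(\varphi)=\sum_{j=0}^Jx_j(\varphi)_+^2,\qquad x_j(\varphi)=Z_{j1}\cos\varphi+(Z_{j2}+\sqrt n\,\Pi_{F,j})\sin\varphi.
\]
Let $\widehat\varphi$ be the minimizer. Inequality $j$ is active if and only if $x_j(\widehat\varphi)\ge0$. When $T_n>0$, $\widehat s_n$ is almost surely one less than the number of active constraints, including any active bound on $\delta$. The next two lemmas take limits as $J\to\infty$.

\begin{lemma}\label{L:normal}
Fix $\varphi_*\in(0,\overline\varphi)$, and let $N$ be standard normal. Let $\ell=1$ and $b=\beta\sqrt J$, where $\beta^2=\E(N-\sin\varphi_*)_+/\sin\varphi_*$. Then $\widehat s_n\to_p\infty$ and $(T_n-\widehat s_n)/\sqrt{\widehat s_n}\to_dN(0,1+\sec^2\varphi_*)$.
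\end{lemma}

\begin{proof}
Uniformly in $\varphi$, $Q(\varphi)/J\to_p\beta^2\sin^2\varphi+\E(N-\sin\varphi)_+^2$. The limit is strictly convex in $\sin\varphi$ and is minimized at $\varphi_*$. The minimum is $\E[N(N-\sin\varphi_*)_+]=\pi_*$, where $\pi_*=P(N>\sin\varphi_*)$. So $\widehat\varphi\to_p\varphi_*$ and $\widehat s_n/J\to_p\pi_*$. With probability approaching one, $Q'(\widehat\varphi)=0$ and $x_0(\widehat\varphi)>0$.

Since $x_j\cos\varphi-x_j'\sin\varphi=Z_{j1}$, the first-order condition gives $T_n=\sec\widehat\varphi\sum_jx_j(\widehat\varphi)_+Z_{j1}$. Therefore
\[
T_n-\widehat s_n=x_0(\widehat\varphi)Z_{01}\sec\widehat\varphi+\sum_{j=1}^Jf_{\widehat\varphi}(Z_j),\qquad f_\varphi(Z_j)=Z_{j1}x_j(\varphi)_+\sec\varphi-1\{x_j(\varphi)\ge0\}.
\]
For Lipschitz $g$, the variable $Ng(N)-g'(N)$ has mean zero and variance $\E g(N)^2+\E g'(N)^2$ \citep{Stein}. Applying this conditionally on $Z_{j2}$ shows that $\E f_\varphi=0$ for every $\varphi$, and that $\E f_{\varphi_*}^2=\sec^2\varphi_*\,\E(N-\sin\varphi_*)_+^2+\pi_*$.

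The class $\{f_\varphi\}$ is Donsker and continuous in $L^2$, being the difference of a Lipschitz family and a family of half-plane indicators. So $\widehat\varphi$ can be replaced by $\varphi_*$ with error $o_p(\sqrt J)$. Also, $x_0(\widehat\varphi)/\sqrt J\to_p\beta\sin\varphi_*$. Thus $(T_n-\widehat s_n)/\sqrt J$ is asymptotically normal with mean zero and variance $\beta^2\tan^2\varphi_*+\E f_{\varphi_*}^2=\pi_*(1+\sec^2\varphi_*)$.
\end{proof}

\begin{lemma}\label{L:poisson}
Fix $b>0$. Let $a=\Phi^{-1}(1-1/J)$, $\varphi_J=\overline\varphi-1/a$, and $\ell=a/\sin\varphi_J$. Let $R=x_0(\overline\varphi)$ and $\dot R=x_0'(\overline\varphi)$, which are independent with laws $N(b\sin\overline\varphi,1)$ and $N(b\cos\overline\varphi,1)$. Conditionally on $(R,\dot R)$ with $R>0$ and $\dot R\ne0$, we have $T_n\to_pR^2$, and $\widehat s_n-1$ converges to a Poisson law with mean $R\dot R_+\tan\overline\varphi$.
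\end{lemma}

\begin{proof}
We first locate $\widehat\varphi$. We have $\max_{j\ge1}\|Z_j\|=a+o_p(1)$ and $\ell\sin\overline\varphi=a+\cot\overline\varphi+o(1)$. So, with probability approaching one, every inequality $j\ge1$ is slack at $\overline\varphi$ and $Q(\overline\varphi)=R^2$. Next, $a^{-1}\max_{j\ge1}(Z_{j1}\cos\varphi+Z_{j2}\sin\varphi)\to_p1$ for each $\varphi$. The convergence is uniform, because the Lipschitz constant is $1+o_p(1)$. Hence $Q\to_p\infty$ uniformly on $[0,\overline\varphi-\epsilon]$ for each $\epsilon>0$. There is therefore a sequence $\epsilon_J\to0$, with $\epsilon_J\ge2/a$, such that $\widehat\varphi\in\mathcal W=(\overline\varphi-\epsilon_J,\overline\varphi]$ with probability approaching one. Since $x_0(\widehat\varphi)_+^2\le T_n\le Q(\overline\varphi)$, we get $T_n\to_pR^2$.

We next describe the inequalities $j\ge1$ on $\mathcal W$. If $x_j(\varphi)\ge0$ there, the component of $Z_j$ along $(\cos\varphi,\sin\varphi)$ is at least $a(1-o(1))$. The orthogonal component is then $o_p(a)$. So $x_j'(\varphi)=-(1+o_p(1))\,a\cot\overline\varphi$, uniformly over such $j$ and $\varphi$. Let $\theta_j=\sup\{\varphi\in\mathcal W:x_j(\varphi)\ge0\}$, with $\sup\emptyset=-\infty$. With probability approaching one, every $x_j$ is nonnegative on $\mathcal W$ exactly when $\varphi\le\theta_j$. Uniformly,
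\[
x_j(\varphi)_+=(1+o_p(1))\,a\cot\overline\varphi\,(\theta_j-\varphi)_+.
\]
The variables $\xi_j=a^2\cot\overline\varphi\,(\theta_j-\varphi_J)$ are i.i.d., and
\[
P\Big(\max_{j\ge1}\xi_j<x\Big)=\Phi\big(a+(x+o(1))/a\big)^J+o(1)\to\exp(-e^{-x}).
\]
So the top order statistics $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$ converge jointly to the points of a Poisson process with intensity $e^{-x}$. The spacings $i(\xi_{(i)}-\xi_{(i+1)})$ thus converge to independent standard exponential variables.

If $\dot R<0$, then $Q$ is strictly decreasing on $\mathcal W$ with probability approaching one. Then $\widehat\varphi=\overline\varphi$, only inequality $0$ and the upper bound are active, and $\widehat s_n=1$.

If $\dot R>0$, then $Q'(\overline\varphi)>0$ and $Q'(\widehat\varphi)=0$ with probability approaching one. With $\widehat\xi=a^2\cot\overline\varphi\,(\widehat\varphi-\varphi_J)$, the first-order condition reads
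\[
\sum_{j\ge1}(\xi_j-\widehat\xi)_+=R\dot R\tan\overline\varphi+o_p(1).
\]
The DoF is the number of $i$ with $\xi_{(i)}\ge\widehat\xi$. That inequality holds if and only if $\sum_{l<i}l(\xi_{(l)}-\xi_{(l+1)})$ is at most the left-hand side above. So $\widehat s_n-1$ converges to the number of arrivals of a unit-rate Poisson process by time $R\dot R\tan\overline\varphi$.
\end{proof}

\textbf{Part (a).} Apply Lemma \ref{L:poisson} on the event $\{R>\sqrt c,\ \dot R<0\}$, whose probability is the stated product. The product is below $1/2$, and with $b=\rho^{-1/2}$ it tends to $1/2$ as $\rho\to0$.

\textbf{Part (b).} Combine Lemma \ref{L:normal} with $cv(s,\alpha)=s+z_{1-\alpha}\sqrt{2s}+o(\sqrt s)$, and let $\varphi_*\uparrow\overline\varphi$.

\textbf{Part (c).} In part (a), take $c=cv(1,\alpha)=(2+o(1))\log(1/\alpha)$ and $b=\sqrt{c(1-\rho^2)}$. This gives
\[
S(\rho,\alpha)\ge\Phi\big(-\rho^2\sqrt c\big)\,\Phi\big(-\rho\sqrt{c(1-\rho^2)}\big)=\alpha^{\rho^2+o(1)}.
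\]
For the upper bound, fix $s\ge1$. For $x\ge s$, let $\iota(x)=I_1(x,s)=\frac12\{x-s-s\log(x/s)\}$. By Stirling's formula, the $\chi^2_s$ density at $x$ is at least $K_0\sqrt s\,e^{-\iota(x)}/x$ for an absolute constant $K_0>0$. Since $\iota'(x)=(x-s)/(2x)$, we have $\iota\ge(x-s)^2/(4x)$. This implies $x-s\le2\sqrt{s\iota}+4\iota\le\sqrt s(1+5\iota)$. Let $\iota_\alpha=I_1(cv(s,\alpha),s)$, which is zero if $cv(s,\alpha)\le s$. Changing variables from $x$ to $\iota$,
\[
\alpha\ge2K_0\int_{\iota_\alpha}^\infty\frac{e^{-\iota}}{1+5\iota}\,d\iota\ge\frac{e^{-\iota_\alpha}}{K(1+\iota_\alpha)}
\]
for an absolute constant $K\ge1$. Whether or not $\iota_\alpha\le\log(1/\alpha)$, it follows that $e^{-\iota_\alpha}\le K\alpha\log(e/\alpha)$. Finally, $I_\rho\ge\rho^2I_1$, because $\log(1-\rho^2\kappa)\ge\rho^2\log(1-\kappa)$. So $T_n>cv(\widehat s_n,\alpha)$ implies $\exp\{-I_\rho(T_n,\widehat s_n-1)\}\le\{K\alpha\log(e/\alpha)\}^{\rho^2}$, and Theorem \ref{T:robust} applies.

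\textbf{Part (d).} On the event in question, $I_\rho(T_n,\widehat s_n-1)\ge xI_\rho(c,m)$. Theorem \ref{T:robust} gives the upper bound.

For the lower bound, fix $c'>c$ and $m'\in(0,m)$, and let $r=\rho^2$. Let $\kappa\in(0,1)$ solve $(1-\kappa)(1-r\kappa)=m'/c'$. Set $\sigma=\sqrt{xc'}$, and apply Lemma \ref{L:poisson} with $b\sin\overline\varphi=\sigma(1-r\kappa)$. Consider the event that $|R-\sigma|\le1$, that $|\dot R\tan\overline\varphi-\sigma(1-\kappa)|\le1$, and that the Poisson variable equals $\lfloor xm'\rfloor$. For large $x$, it implies that the limits of $T_n$ and $\widehat s_n$ are above $xc$ and below $xm$. Note that $\dot R\tan\overline\varphi\sim N(b\sin\overline\varphi,(1-r)/r)$. Up to $o(x)$, minus the log probability of the event is
\[
\frac{\sigma^2\kappa^2r^2}2+\frac{\sigma^2\kappa^2r(1-r)}2+\Big\{\sigma^2(1-\kappa)r\kappa+xm'\log(1-r\kappa)\Big\}=xI_\rho(c',m'),
\]
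where the term in braces comes from Stirling's formula. Let $(c',m')\to(c,m)$. \qed

\subsection{Proof of Theorem \ref{T:asy}}

Take $F_n\in\mathcal F_{n0}$. Pass to a subsequence that attains the limsup and along which the limits in Assumption \ref{A:asy} hold. Use those limits, with $\Gamma=\Psi^{1/2}$, to define $Z_n$ by (\ref{Z}) and to define the polyhedra $\mathcal P_n$. By the almost sure representation theorem, we may assume that $(Z_n,\widehat\Psi_n,\widehat\Sigma_n)\to(Z,\Psi,\Sigma)$ almost surely, with $Z$ standard normal. Then $\sqrt{T_n}$ is given by (\ref{sigma}) for $Z_n$ and $\mathcal P_n$, with the two norms replaced by inner-product norms that converge to the Euclidean ones. Lemma \ref{L:structure}(a) and (c) hold for any inner products.

\textbf{Step 1.} We construct a limit problem. Let $\overline v=\max_{\delta\in\Delta}\|\Gamma(1,\delta')'\|$. Comparison with a point $(v^*,\mathbf 0)\in\mathcal P_n$ shows that every minimizer $(v_n,z_n)$ satisfies $\|z_n\|\le(2+o(1))\overline v\|Z_n\|$. Fix $M$, and let $\mathcal P_n^M=\mathcal P_n\cap\{\|z\|_\infty\le M\}$ and $\mathcal B=\{3\overline v\|Z\|<M\}$. On $\mathcal B$, the truncation eventually changes neither $T_n$, nor the minimizers, nor the dimensions of their faces.

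The polytopes $\mathcal P_n^M$ are not random, lie in one compact set, and have a bounded number of vertices. Along a further subsequence, their faces can be labeled in a common way, their vertices converge, and the span of each face converges to a subspace of the same dimension. So $\mathcal P_n^M$ converges in Hausdorff distance to a polytope $\mathcal P$. It has property (P), and its $v$ coordinates are images of points of $\Delta$. Let $\sigma$, $s$, $G$, and $\mathcal O$ refer to $\mathcal P$. On $\mathcal B$, $T_n\to\sigma(Z)^2$. If also $Z\in\mathcal O$, then $(v_n,z_n)$ converges to the unique minimizer $(v,z)$.

\textbf{Step 2.} We bound the DoF on $\mathcal B\cap\{Z\in\mathcal O\}$. Suppose a given label carries the face of $(v_n,z_n)$ infinitely often. Let $L_n\to L$ be the spans of the faces with that label. By Lemma \ref{L:structure}(a), the ratio is at least $\sqrt{T_n}$ on $L_n$ for those $n$. In the limit it is at least $\sigma$ on $L$, with equality at $(v,z)\in L$. So $\sigma_L(Z)=\sigma_{\textup{span}(G)}(Z)>0$. There are finitely many pairs $(L,G)$, so Lemma \ref{L:expand}(b) gives $s_L=s$ almost surely. Since $s_{L_n}=s_L$, Lemma \ref{L:structure}(c) gives $\widehat s_n\ge s$ eventually.

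\textbf{Step 3.} On $\mathcal B\cap\{\sigma=0\}$, neither test rejects eventually. This is because $T_n\to0$, and $\widehat s_n\ge1$ whenever $T_n>0$.

For part (a), the estimated $\rho$ converges to its value under $\Psi$, and $I_\rho(T,m)$ is continuous in $(\rho,T)$. So, almost surely on $\mathcal B$, rejection infinitely often implies $\sigma>0$ and $I_\rho(\sigma^2,s-1)\ge\log(1/\alpha)$. Fatou's lemma and the weak-inequality form of (\ref{goal2}) bound the limsup by $\alpha+P(\mathcal B^c)$.

For part (b), pass to a further subsequence along which $\textup{dist}(\widehat\delta_n,\Delta_{F_n})\to0$ almost surely. On $\mathcal B\cap\{Z\in\mathcal O\}$, we then have $(v,\mathbf 0)\in\mathcal P$, so $\varphi=0$. Fatou's lemma and (\ref{goal1}) bound the limsup by $\alpha+2P(\mathcal B^c)$. In both parts, let $M\to\infty$.

Finally, feasibility of the minimizer gives
\[
B(\mu_{F_n}+\Pi_{F_n}\widehat\delta_n)+D\widehat\delta_n-d\le-n^{-1/2}B\Sigma^{1/2}z_n=O_p(n^{-1/2}).
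\]
For a fixed solvable linear system, the distance to the solution set is at most a constant times the largest violation \citep{Hoffman}. So $\textup{dist}(\widehat\delta_n,\Delta_{F_n})\to_p0$ when $\mu_{F_n}$, $\Pi_{F_n}$, and $d$ are fixed. \qed

\end{document}
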